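# A SHORT PROOF OF THE HEXAGONAL LIMIT FOR UNIFORM BIVARIATE K-MEANS CLUSTERS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* k-means clusters; within cluster sum of squares; Voronoi cells; regular hexagons.

## ABSTRACT

Consider the uniform distribution on a bounded plane set of area $A>0$ whose boundary has area zero. A short, self-contained proof is given of the known theorem that the optimal k-means within cluster sum of squares is asymptotic to $\frac{5\sqrt3}{54}\cdot\frac Ak$. The lower bound comes from summing one linear inequality between the second moment, the area and an angle of a triangle. The proof does not use the extremal property of regular polygons, a Hessian or Jensen argument, or polygonal approximation of the set.

## 1. INTRODUCTION

For a bounded measurable set $X\subset\mathbb R^2$, of area $|X|$, put

$$D(X,k)=\inf_{\mu_1,\dots,\mu_k\in\mathbb R^2}\ \int_X\min_j\|x-\mu_j\|^2\,dx .$$

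The best centre for a cluster is its mean, and the best cluster for a point is that of a nearest centre. So for the uniform distribution on a set $\mathcal A$ of area $A$, the least within cluster sum of squares over all k-partitions is

$$WSS=D(\mathcal A,k)/A .$$

The main result of Wong (1981), his Theorem 2, states that $WSS\sim cA/k$ for a region with connected interior and boundary of finite length, where

$$c=\frac{5\sqrt3}{54}.$$

This limit goes back to Fejes Tóth (1959). Other proofs of the underlying inequality are in Newman (1982), Gruber (1999), and Morgan and Bolton (2002). The short proofs known to me all use the fact that the cells have at most six sides on average, and they follow one of two routes.

The first route works with whole cells. One proves that regular polygons minimize the second moment for a given area and number of sides. One then extends this minimum to a real number of sides and proves it jointly convex in the two variables. This is Gruber's approach; see Choksi and Lu (2018, Section 2.1). A compact version is Theorem 11 of Bourne, Peletier and Theil (2014), who quote the regular polygon theorem, compute a Hessian, and sum a supporting-plane inequality over the cells.

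The second route, which is the closest to this paper, cuts the cells into triangles. Each triangle is compared with a symmetric one, and the resulting bounds are averaged by means of convexity and a concavity lemma for the angle. Ajjanagadde (2020) and Liu (2026) develop this method for higher dimensions. Both routes give an inequality for special domains such as the square. A general region then requires an approximation argument, as in Wong's paper, or Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2).

The proof in Section 2 keeps the triangles and the count of sides, but drops the comparison, concavity and averaging steps. In their place stands one statement: if a triangle has area $\Delta$, and has angle $\theta$ and second moment $M$ at a vertex, then

$$6M-5\Delta+\theta$$

is least for the equilateral triangle of side 1. This is the one supporting-plane inequality that the second route really needs. It can be verified directly, by completing a square and factoring a first derivative. Since moments, areas and angles all add, summing it gives the sharp bound for a square. The general region follows by applying the easy upper bound to its complement in a square. Section 3 illustrates the triangle inequality numerically.

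The contribution is this simplification of the proof. The theorem itself is not new, and further borrowed ideas are listed in the Acknowledgements. No result from the cited works is used below.

## 2. THE ASYMPTOTIC WITHIN CLUSTER SUM OF SQUARES OF K-MEANS CLUSTERS

The main result keeps the number it has in Wong (1981).

**Theorem 2.** *Let $\mathcal A\subset\mathbb R^2$ be a bounded set of area $A>0$ whose boundary has area zero, with constant density $1/A$. Let WSS be the minimum within cluster sum of squares over all k-partitions of $\mathcal A$. Then*

$$\lim_{k\to\infty} WSS\Big/\Big(\frac{5\sqrt3}{54}\cdot\frac Ak\Big)=1 .$$

(Remark: A boundary of finite length has area zero, so Wong's theorem is included. Boundedness is assumed in his abstract; the remark closing this section shows that it is no restriction under his other hypotheses.)

An inequality for one triangle (Lemma 1) and a count of sides (Lemma 2) give the lower bound for a square (Theorem 1). A covering by hexagons gives the upper bound (Lemma 3). These two bounds together give Theorem 2. Note throughout that a dilation by $t$ multiplies areas by $t^2$ and second moments by $t^4$.

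**Lemma 1.** *Let a triangle $T$ have area $\Delta$ and angle $\theta$ at a vertex $\mu$, and let $M=\int_T\|x-\mu\|^2dx$. Then*

$$6M-5\Delta+\theta\ \ge\ \frac\pi3-\frac{5\sqrt3}{8}. \tag{1}$$

*Proof.* Let $u,v$ be the edge vectors from $\mu$, and put $p=\|u\|\,\|v\|$, so that $\Delta=\frac12p\sin\theta$. Integration over $s,t\ge0$, $s+t\le1$ gives

$$M=2\Delta\iint\|su+tv\|^2\,ds\,dt=\frac{\Delta}{6}\left(\|u\|^2+\|v\|^2+u\cdot v\right). \tag{2}$$

Using $\|u\|^2+\|v\|^2\ge2p$, and then completing the square in $p$, we obtain

$$6M-5\Delta+\theta\ \ge\ \theta+\frac{\sin\theta}{2}\left[(2+\cos\theta)p^2-5p\right]\ \ge\ \theta-\frac{25\sin\theta}{8(2+\cos\theta)} .$$

The derivative of the last expression is

$$1-\frac{25(1+2\cos\theta)}{8(2+\cos\theta)^2}=\frac{(1-2\cos\theta)(7-4\cos\theta)}{8(2+\cos\theta)^2},$$

which has the sign of $1-2\cos\theta$. The minimum on $(0,\pi)$ is therefore at $\theta=\pi/3$, where the value is the right side of (1). ∎

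**Lemma 2.** *If a square is tiled by $n$ convex polygons whose numbers of sides add up to $N$, then $N\le6n$.*

*Proof.* Group the $N$ interior angles of the polygons according to the point at which they occur. The angles in a group add up to $\pi/2$ at a corner of the square, to $\pi$ at a point inside a side of the square or of a polygon, and to $2\pi$ otherwise. Each angle is less than $\pi$, so the group has at least one, two or three members respectively. Every group thus has mean at most $2\pi/3$. The sum of all the angles is $(N-2n)\pi$. Hence $(N-2n)\pi\le2\pi N/3$, that is, $N\le6n$. ∎

**Theorem 1.** *For every square $Q$ and every integer $n\ge1$,*

$$D(Q,n)\ge c\,|Q|^2/n .$$

*Proof.* Dilate so that $|Q|=\frac{3\sqrt3}{2}n$. We must then show that

$$I=\int_Q\min_j\|x-\mu_j\|^2dx\ \ge\ \frac5{12}|Q|$$

for all $\mu_1,\dots,\mu_n$. Moving each $\mu_j$ to its nearest point of $Q$ does not increase $I$. By continuity, we may therefore assume that the $\mu_j$ are distinct interior points of $Q$.

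The points of $Q$ for which $\mu_j$ is a nearest centre form a convex polygon with $\mu_j$ in its interior, and these $n$ polygons tile $Q$. Join each $\mu_j$ to the vertices of its polygon. By Lemma 2, this cuts $Q$ into $N\le6n$ triangles. Their moments about the centres add up to $I$, their areas to $|Q|$, and their angles at the centres to $2\pi n$.

Sum (1) over the triangles. Its right side is negative, because $8\pi<15\sqrt3$, so

$$6I-5|Q|+2\pi n\ \ge\ 6n\Big(\frac\pi3-\frac{5\sqrt3}{8}\Big)=2\pi n-\frac52|Q| .$$

Thus $I\ge\frac5{12}|Q|$. ∎

**Lemma 3.** *If $X$ is bounded and its boundary has area zero, then*

$$\limsup_{n\to\infty}\ nD(X,n)\le c\,|X|^2 .$$

*Proof.* The regular hexagon of side 1 has area $h=3\sqrt3/2$. By (2), its second moment about its centre is $5h/12=ch^2$. So a regular hexagon of area $a$ has second moment $ca^2$.

Fix $B>|X|$, and tile the plane by regular hexagons of area $B/n$. As $\delta\downarrow0$, the area of the $\delta$-neighbourhood of $X$ decreases to $|\overline X|=|X|$. Hence for large $n$ the tiles meeting $X$ have total area less than $B$, and there are fewer than $n$ of them. Using their centres gives $D(X,n)\le n\,c\,(B/n)^2$. Now let $B\downarrow|X|$. ∎

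*Proof of Theorem 2.* We must show that $kD(\mathcal A,k)\to cA^2$. Lemma 3 gives $\limsup kD(\mathcal A,k)\le cA^2$.

Choose a square $Q\supset\mathcal A$ of area $(q+1)A$, with $q$ a positive integer. Any $k$ centres for $\mathcal A$ and $qk$ centres for $Q\setminus\mathcal A$ together form $(q+1)k$ centres for $Q$. By Theorem 1,

$$kD(\mathcal A,k)+kD(Q\setminus\mathcal A,\,qk)\ \ge\ kD\big(Q,(q+1)k\big)\ \ge\ (q+1)\,cA^2 .$$

The set $Q\setminus\mathcal A$ has area $qA$, and its boundary lies in $\partial Q\cup\partial\mathcal A$, which has area zero. By Lemma 3, the second term on the left has upper limit at most $c(qA)^2/q=q\,cA^2$. Therefore $\liminf kD(\mathcal A,k)\ge cA^2$. ∎

(Remark: Suppose only that $\mathcal A$ has finite positive area, connected interior $U$, and boundary of finite length. Fix $z\in U$. Since $x\mapsto\|x-z\|$ is 1-Lipschitz, the radii of those circles about $z$ that meet $\partial\mathcal A$ form a set of finite measure. If $U$ were unbounded, it would meet every circle about $z$. It would then contain every such circle that misses $\partial\mathcal A$, and so would have infinite area. Thus $U$ is bounded. Also $\partial U\subset\partial\mathcal A$, and $U$ differs from $\mathcal A$ by a null set. Theorem 2 applied to $U$ therefore gives the limit for $\mathcal A$.)

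Like Wong's theorem, this result concerns the total sum of squares. It makes no assertion about the shapes or the sums of squares of individual clusters.

## 3. NUMERICAL ILLUSTRATIONS

This section is not needed for the proof. Take a regular polygon with $s$ sides and area $3\sqrt3/2$, the mean cell area in the proof of Theorem 1, and cut it from its centre into $s$ triangles. Table 1 lists values computed from (2).

**Table 1**

| Sides $s$ | Second moment of polygon / (area)$^2$ | $6M-5\Delta+\theta$ for one triangle |
|:-:|:-:|:-:|
| 3 | 0.19245 | 0.3623 |
| 4 | 0.16667 | 0.0107 |
| 5 | 0.16186 | −0.0304 |
| 6 | 0.16038 | −0.0353 |
| 7 | 0.15979 | −0.0337 |
| 8 | 0.15952 | −0.0308 |

The middle column continues to fall beyond $s=6$. This is why a proof by whole cells must weigh the gain from cells with many sides against the loss from cells with few. The last column is least at $s=6$, where it equals the right side of (1). Lemma 1 has thus already done the weighing, and only addition remains.

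## ACKNOWLEDGEMENTS

Theorem 1 is a case of Fejes Tóth's moment theorem. Formula (2), Lemma 2 with its proof by angles, and the hexagonal covering are classical. As I recall it, Newman's proof also works with triangles; I have not rechecked his text, and I cite Ajjanagadde through Liu's account. Summing a sharp linear bound is done for whole cells by Bourne, Peletier and Theil (2014). Muratov and Simon (2026) sum a calibration inequality over right triangles in Voronoi cells for a different energy. Filling the complement of a set with extra centres is a device that I recall from proofs of Zador's theorem; compare Bucklew and Wise (1982).
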